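# Scaling provable dual bounds to any depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual networks certify the robustness of general architectures, but computing their intermediate bounds exactly can cost one pass through the network per unit. Wong, Schmidt, Metzen and Kolter (2018) estimate these bounds with Cauchy projections. Their number of passes still grows linearly with depth, and their tail bounds do not account for estimates that feed into later layers. We address both issues, for networks with $N$ units and failure probability $\delta$.

First, for any linear dual network with given slopes, $O(\eta^{-2}\log(N/\eta\delta))$ passes produce sound intervals for all units, each within a factor $1+\eta$ of its dual bound. This holds for every depth, activation and choice of weights. Second, when ReLU slopes must be derived from the intervals themselves, $\tilde O(\kappa^2/\eta^2)$ passes produce sound intervals within relative error $\eta$ of the exact algorithm, where $\kappa$ is an explicit condition number. Third, we prove lower bounds that match the first rate up to a constant and the second up to logarithms.

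## 1 Introduction

To certify a classifier by convex relaxation, one first needs an interval for every hidden unit. These intervals determine the relaxations of the activations, and computing them is often the dominant cost of certification (De Palma et al., 2021).

Wong et al. (2018) showed that such bounds can be assembled from modular dual layers (their Theorem 1), and that for linear dual layers the expensive terms can be estimated by random projection (their Theorem 2). Two obstacles remain.

- **Depth.** Every layer starts its own random matrix, which then travels through all later layers. With $k$ layers and $r$ projections, this takes $\Theta(k^2r)$ layer evaluations, or $\Theta(kr)$ passes.
- **Feedback.** The vectors being measured depend on earlier estimates, and hence on the random matrices that measure them. The tail bounds in their appendix concern fixed vectors. They apply if the matrices are redrawn for each target layer, which again costs at least a factor $k$.

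In this paper we show that a single sketch, carried forward once, is enough. The relaxations may depend arbitrarily on earlier estimates, provided that their slopes do not. We then handle slopes that do depend on the estimates, using a different estimator and one additional sweep.

## 2 Background and related work

Three lines of work are relevant. The first computes linear relaxations deterministically. For ReLU networks, the bound of Wong and Kolter (2018) coincides with Fast-Lin (Weng et al., 2018) and DeepZ (Singh et al., 2018). Later methods allow unequal slopes (Zhang et al., 2018), general graphs (Xu et al., 2020), optimized slopes (Xu et al., 2021) and Euclidean constraints (Chiu et al., 2025). Recent systems accelerate or distribute these computations (Singh et al., 2026; Huang et al., 2026). Full back-substitution for all units nevertheless takes $\Theta(N)$ passes in the worst case.

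The second line lowers the cost by changing the certificate. Interval propagation (Gowal et al., 2018) and CROWN-IBP (Zhang et al., 2020) obtain intermediate bounds in $O(1)$ passes, but lose cancellations between layers. Randomized smoothing (Cohen et al., 2019) certifies a different classifier.

The third line concerns sketches. Cauchy projections estimate $\ell_1$ norms (Indyk, 2006; Li et al., 2007) and propagate intervals through linearized programs (Kreinovich and Ferson, 2004). Linear sketches can fail under adaptive queries (Hardt and Woodruff, 2013). Robust streaming algorithms overcome this for one evolving vector (Ben-Eliezer et al., 2020; Gribelyuk et al., 2026), but they read its updates explicitly. Here there are $N$ implicit vectors, and forming them is the cost we wish to avoid. Closer to our first proof, Braverman et al. (2021) use martingales to show that importance sampling with fresh randomness is robust, given a bound on the range of the data.

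**Contributions.** We know of no earlier method that approximates all dual bounds to arbitrary accuracy in polylogarithmically many passes at unbounded depth. The comparison is as follows.

| Method | Passes | Guarantee |
|---|---|---|
| Exact dual network | $\Theta(N)$ | exact |
| Wong et al. (2018) | $\Theta(kr)$ | estimate |
| One sketch redrawn for each layer | $\Theta(k\eta^{-2}\log(N/\delta))$ | sound, factor $1+\eta$ per unit |
| Theorem 1, given slopes | $O(\eta^{-2}\log(N/\eta\delta))$ | sound, factor $1+\eta$ per unit |
| Corollary 2, adaptive slopes | $\tilde O(\kappa^2/\eta^2)$ | sound, end-to-end error $\eta$ |

## 3 Scaling dual networks in depth

We work in real arithmetic. A *pass* applies each linear map of the linearized network, or each transpose, to one vector. Probabilities refer only to the algorithm's own randomness. An interval is *sound* if it holds for every allowed perturbation. Throughout, $\eta,\gamma,\delta\in(0,1/2]$, and $C$ denotes a sufficiently large absolute constant.

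### 3.1 Robust bounds for general networks via a single sketch

**Dual layers as samplers.** Consider a network
$$z_1\in\mathcal B(x),\qquad z_i=f_i(z_1,\dots,z_{i-1}),\quad i=2,\dots,k,$$
with $N$ scalar units in total. Write $h_K(\nu)=\max_{e\in K}\nu^Te$.

**Definition 1.** A *sampler* for a symmetric compact convex set $K$ is a random vector $\xi$ such that, for every $\nu$, the variable $\nu^T\xi$ is distributed as $h_K(\nu)$ times a standard Cauchy variable.

The sets with samplers are the zonoids (see Molchanov, 2009). Appendix B gives samplers for boxes, ellipsoids and all $\ell_p$ balls with $p\ge2$. We assume $\mathcal B(x)=b_1+K_1$, where $b_1=x$ and $K_1$ has a sampler.

**Definition 2.** A *linear dual layer* for $f_i$ consists of fixed matrices $A_{ij}$, $j<i$, called *slopes*, and a measurable *remainder rule*. Given boxes $[\ell_j,u_j]$, $j<i$, the rule returns a vector $b_i$ and a set $K_i$ with a sampler such that, throughout those boxes,
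$$e_i:=f_i(z_{1:i-1})-\sum_{j<i}A_{ij}z_j\in b_i+K_i .$$

Put $e_1=z_1$, $M_{ii}=I$ and $M_{ij}=\sum_{j\le l<i}A_{il}M_{lj}$. Then $z_i=\sum_{j\le i}M_{ij}e_j$. For a unit $v$ in layer $i$, let $\nu_j^v$ be its row of $M_{ij}$. Its dual bounds are $m_v\pm\tau_v$, where
$$m_v=\sum_{j\le i}(\nu_j^v)^Tb_j,\qquad \tau_v=\sum_{j\le i}h_{K_j}(\nu^v_j).\tag{1}$$
For an objective $c^Tz_k$, the dual network and its bound are
$$\nu_k=-c,\qquad \nu_j=\sum_{i>j}A_{ij}^T\nu_i,\qquad J(c)=-\sum_j\big(\nu_j^Tb_j+h_{K_j}(\nu_j)\big).$$
Appendix B recovers the ReLU objective of Wong et al. from this form.

**Merging the projections.** Independent Cauchy variables add their scales, so one matrix can carry the entire sum (1).

> **Algorithm 1.** For $i=1,\dots,k$:
> 1. If $i>1$, obtain $(b_i,K_i)$ from the boxes already computed.
> 2. Draw $r$ fresh samples for $K_i$, as the columns of $\Xi_i$.
> 3. Set $m_i=b_i+\sum_{j<i}A_{ij}m_j$ and $Y_i=\Xi_i+\sum_{j<i}A_{ij}Y_j$.
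> 4. Set $\rho_i=\operatorname{median}|Y_i|/(1-\eta/3)$, row by row, and $[\ell_i,u_i]=[m_i-\rho_i,m_i+\rho_i]$.

The terms of (1) now depend on earlier samples, so the rows of $Y_i$ need not be Cauchy, even conditionally on $\tau_v$. The next lemma shows that the median is still accurate.

**Lemma 1.** *Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_k$ be a filtration, and let $\sigma_j\ge0$ be $\mathcal F_{j-1}$-measurable. Let $X_j\in\mathbb R^r$ be $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$, with independent standard Cauchy entries. Put $\tau=\sum_j\sigma_j$. If $\zeta\in(0,1/2]$ and $r\ge C\zeta^{-2}\log(k/\zeta\delta)$ is odd, then with probability at least $1-\delta$,*
$$\Big|\operatorname{median}\big|\textstyle\sum_j\sigma_jX_j\big|-\tau\Big|\le\zeta\tau .$$

The idea behind the lemma is that a predictable stable integral is a time-changed stable process (Rosiński and Woyczyński, 1986). The finite-sample form above needs no bound on the range of the $\sigma_j$. This is why the weights do not enter our main theorem.

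**Theorem 1.** *Take any network with linear dual layers, and run Algorithm 1 with odd $r\ge C\eta^{-2}\log(N/\eta\delta)$. With probability at least $1-\delta$, all of the following hold.*

1. *Every unit satisfies $\tau_v\le\rho_v\le(1+\eta)\tau_v$, where $\tau_v$ is the exact radius (1) for the sets constructed in this run.*
2. *Every interval is sound.*
3. *For every $c$, $\ \min_{z_1\in\mathcal B(x)}c^Tz_k\ge J(c)$.*

*The algorithm uses $r+1$ passes, one rule evaluation and $r$ samples per layer, and $O(Nr)$ further operations.*

Call a rule *monotone* if larger boxes give larger sets $b_i+K_i$. For any scalar activation, the rule that returns the exact range of the remainder is monotone. Such rules allow a comparison with deterministic algorithms.

**Corollary 1.** *For monotone rules, on the event of Theorem 1, each computed interval contains that of the exact recursion $\rho=\tau$ and is contained in that of the recursion $\rho=(1+\eta)\tau$.*

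The proofs are in Appendix A.

### 3.2 Adaptive slopes for $\ell_\infty$ perturbations via tail estimates

The slopes in Theorem 1 may be learned, read from the nominal input, or taken from an independent run. Wong et al. derive them from the intervals. We now approximate that algorithm from start to finish.

**The exact recursion.** Consider a ReLU network with arbitrary skip connections and an $\ell_\infty$ ball of radius $\epsilon$. Order its units topologically. Each pre-activation is
$$z_v=\text{bias}_v+\sum_{w<v}W_{vw}\hat z_w,$$
where $\hat z_w$ is an input coordinate or $\max(z_w,0)$. Outputs and class margins count as pre-activations.

Write $u_+=\max(u,0)$ and $\ell_-=\max(-\ell,0)$. With $0/0=0$, define
$$\lambda(\ell,u)=\frac{u_+}{u_++\ell_-},\qquad d(\lambda;\ell,u)=\tfrac12\max\{\lambda\ell_-,(1-\lambda)u_+\}.\tag{2}$$
Replace each ReLU by $\lambda_wz_w+d_w(1+\theta_w)$ and each input by $x_w+\epsilon\theta_w$, where $\theta\in[-1,1]^N$. This gives affine forms $z_v=m_v+a_v^T\theta$. The *exact recursion* applies (2) to the intervals $m_v\pm\|a_v\|_1$, in order. We mark its values with a star, so $\rho_v^*=\|a_v^*\|_1$.

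**Estimating from the tail.** A change of slope alters the coefficients of samples that have already been observed, so Lemma 1 no longer applies. We need an estimator that is accurate on a whole box of coefficient vectors. For $\varphi(t)=t^2/(1+t^2)$ and $\mu\in(0,1)$, let
$$\operatorname{tail}(y)=\inf\Big\{\rho>0:\ \frac1r\sum_{i=1}^r\varphi(\mu y_i/\rho)\le\frac\mu{1+\mu}\Big\}.$$

**Lemma 2.** *Suppose $\mu\log^2(2eN/\gamma\mu)\le10^{-3}$ and $r\ge C\mu^{-1}\gamma^{-2}\log(1/\delta)$. Fix $a\in\mathbb R^N$ and $\omega\in\mathbb R_{\ge0}^N$, and let $R$ be an $N\times r$ standard Cauchy matrix. With probability at least $1-\delta$, simultaneously for all $a'$ with $|a'-a|\le\omega$ coordinatewise,*
$$\big|\operatorname{tail}(a'^TR)-\|a\|_1\big|\le3\|\omega\|_1+\gamma\|a\|_1 .$$

For small $\mu$ the estimator depends mainly on the largest entries. Each of these is typically dominated by one summand, which limits the effect of adaptive cancellation. Precision sampling (Andoni et al., 2011) uses large entries in a related way.

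> **Algorithm 2.**
> 1. Draw $R$. Run the recursion with radii $\operatorname{tail}(a_v^TR)$ in place of $\|a_v\|_1$, and keep only the slopes.
> 2. Run Algorithm 1 with fresh randomness, accuracy $\gamma$, these slopes, and the remainder rule $[0,2d(\lambda;\ell,u)]$.

Step 1 never forms $a_v$. It propagates the rows $y_v=a_v^TR$: an input contributes $\epsilon R_w$, and a ReLU maps $y_w$ to $\lambda_wy_w+d_wR_w$.

To state the error, put $\lambda_w^*=0$ for inputs and let $M^*=(I-W\operatorname{diag}\lambda^*)^{-1}W$ be the matrix of exact dual variables. For non-input units, define recursively
$$t_v=\gamma\rho_v^*+10\sum_{w\in\mathcal I,\ w<v}|M^*_{vw}|\,t_w,\qquad \mathcal I=\{w:|m_w^*|\le\rho_w^*+t_w\}.\tag{3}$$
These quantities are deterministic. Only unstable or nearly unstable units contribute to the sum.

**Theorem 2.** *For every ReLU network, Algorithm 2 can be run with $O(\gamma^{-2}\log^2(N/\gamma)\log(N/\delta))$ passes so that, with probability at least $1-\delta$, all intervals are sound and*
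$$|\ell_v-\ell_v^*|\le t_v,\qquad|u_v-u_v^*|\le t_v\qquad\text{for every pre-activation }v.$$

For a relative guarantee, let $s_v=\rho_v^*+10\sum_w|M^*_{vw}|s_w$, summing over non-input units $w<v$ with $|m_w^*|\le(1+\eta)\rho_w^*$. The *condition number* is the least $\kappa\in[1,\infty]$ such that $s_v\le\kappa\rho_v^*$ for all $v$.

**Corollary 2.** *If the condition number is at most $\kappa$, then $\gamma=\eta/\kappa$ gives $t_v\le\eta\rho_v^*$ for all $v$, using $\tilde O(\kappa^2/\eta^2)$ passes.*

Soundness does not depend on guessing $\kappa$ correctly. For residual networks, the error can also be bounded directly from the weights.

**Corollary 3.** *Let $x_{j+1}=x_j+V_j\operatorname{ReLU}(U_jx_j+\mathrm{bias}_j)$ for $j\le k$, with output $U_{k+1}x_{k+1}$. Suppose $\|U_j\|_{\infty\to\infty}\le1$ and $\sum_j\|V_j\|_{\infty\to\infty}\le\Lambda$. Then $t_v\le\gamma\epsilon e^{11\Lambda}$, whatever the number and width of the blocks.*

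The proofs are in Appendix C.

### 3.3 Optimality of the number of passes

Allow any randomized algorithm that accesses the weight matrices through adaptively chosen forward and backward passes.

**Theorem 3.** *There are absolute constants $\eta_0,N_0>0$ with the following property. Let $N\ge N_0$, $\eta\le\eta_0$, $\delta\le1/4$ and $\kappa\ge1$ satisfy $\kappa^2\eta^{-2}\log(N/\delta)\le N^{1/3}$. Suppose an algorithm finds all exact endpoints to within $\eta\rho_v^*$, with probability at least $1-\delta$, on every ReLU network with at most $N$ units and condition number at most $41\kappa$. Then it needs*
$$\Omega\big(\kappa^2\eta^{-2}\log(N/\delta)\big)$$
*passes. For $\kappa=1$, this holds already for a single linear layer.*

In this range, Theorem 1 is therefore optimal up to a constant, and Corollary 2 up to $O(\log^2N)$. The proof is in Appendix D.

## 4 Conclusion

A linear dual network can be evaluated soundly, with all its intermediate bounds, in as few passes as a single linear layer requires. The results have three limitations. The factor $1+\eta$ in Theorem 1 is incurred per unit and can compound, as it also does with redrawn sketches. The condition number in Corollary 2 can be exponential in depth, or infinite. Finally, intermediate bounds with sign-dependent slopes, as in CROWN, are not covered, although any verifier can use our intervals for its final bound. We have not evaluated the method experimentally, and we leave open whether adaptive slopes admit the per-unit guarantee of Theorem 1 in polylogarithmically many passes.

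## A Cauchy sums with adaptive scales

### A.1 Proof of Lemma 1

We compare $Y=\sum_j\sigma_jX_j$ with a polynomial number of sums that are exactly Cauchy. Add an independent standard Cauchy vector $X_{k+1}$, and set
$$B=2(k+1)r/\delta,\qquad L=\lceil8B/\zeta\rceil,\qquad\tau_s=\sum_{j\le s}\sigma_j .$$
Except with probability $\delta/2$, every entry of $X_1,\dots,X_{k+1}$ has magnitude at most $B$.

**Sums with a fixed budget.** Fix $s\in\{1,\dots,k\}$ and $g\in\{1,\dots,L^2\}$. The budget $T=g\tau_s/L$ is $\mathcal F_{s-1}$-measurable. Define
$$\sigma_j'=\min\Big\{\sigma_j,\ T-\sum_{s\le l<j}\sigma_l'\Big\}\quad(s\le j\le k),\qquad\sigma_{k+1}'=T-\sum_{l=s}^k\sigma_l',$$
and let $Y'=\sum_{j=s}^{k+1}\sigma_j'X_j$. Each $\sigma'_j$ is nonnegative and $\mathcal F_{j-1}$-measurable. For fixed $\theta\in\mathbb R^r$, the Cauchy characteristic function shows that
$$\exp\Big(\mathrm i\,\theta^T\sum_{l=s}^j\sigma_l'X_l-\|\theta\|_1\Big(T-\sum_{l=s}^j\sigma_l'\Big)\Big),\qquad j=s-1,\dots,k+1,$$
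is a martingale, bounded by $1$ in modulus. Hence
$$\mathbb E\big[e^{\mathrm i\theta^TY'}\mid\mathcal F_{s-1}\big]=e^{-T\|\theta\|_1}.$$
Conditionally on $\mathcal F_{s-1}$, the entries of $Y'$ are thus independent Cauchy variables of scale $T$.

The absolute value of a standard Cauchy variable has distribution function $\frac2\pi\arctan t$. At $t=1\pm\zeta/2$, this differs from $1/2$ by at least $0.097\zeta$. By Hoeffding's inequality,
$$\big|\operatorname{median}|Y'|-T\big|\le\zeta T/2\tag{4}$$
fails with probability at most $2e^{-r\zeta^2/60}$. Since $\log L=O(\log(kr/\zeta\delta))$, our choice of $r$ gives $2kL^2e^{-r\zeta^2/60}\le\delta/2$. So with probability at least $1-\delta$, the entry bound holds and (4) holds for all pairs $(s,g)$.

**Choosing the budget.** Work on this event. The case $\tau=0$ is trivial. Otherwise, let $s$ be the first index with $\tau_s\ge\tau/L$. Let $g$ be the least positive integer with $g\tau_s/L\ge\tau-\tau_{s-1}$. Since $L\tau_s\ge\tau$, we have $g\le L^2$.

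For this pair, $\sigma_j'=\sigma_j$ for $s\le j\le k$. By the minimality of $s$ and $g$, both $\tau_{s-1}$ and $\sigma'_{k+1}$ lie in $[0,\tau/L]$. Therefore
$$|T-\tau|\le\tau/L,\qquad\|Y-Y'\|_\infty\le2B\tau/L .$$
The median of absolute values is 1-Lipschitz for $\|\cdot\|_\infty$, so
$$\big|\operatorname{median}|Y|-\tau\big|\le\Big(\frac{2B}L+\frac\zeta2\Big(1+\frac1L\Big)+\frac1L\Big)\tau\le\zeta\tau.\qquad\blacksquare$$

### A.2 Proofs of Theorem 1 and Corollary 1

Fix a unit $v$ in layer $i$. Its row of $Y_i$ is $\sum_{j\le i}(\nu_j^v)^T\Xi_j$. Let $\mathcal F_j$ record the randomness used through layer $j$. The vectors $\nu_j^v$ depend only on the slopes, so they are deterministic. Consequently $\sigma_j=h_{K_j}(\nu_j^v)$ is $\mathcal F_{j-1}$-measurable.

By Definition 1, $\Xi_j^T\nu_j^v=\sigma_jX_j$, where conditionally on $\mathcal F_{j-1}$ the entries of $X_j$ are independent standard Cauchy variables. When $\sigma_j=0$, take for $X_j$ an auxiliary independent vector and include it in $\mathcal F_j$.

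Apply Lemma 1 with $\zeta=\eta/3$ and failure probability $\delta/N$, noting that $k\le N$. Since $(1+\eta/3)/(1-\eta/3)\le1+\eta$, a union bound over the units proves part 1.

On this event, take any $z_1\in\mathcal B(x)$ and suppose that $z_j\in[\ell_j,u_j]$ for all $j<i$. Then $e_j\in b_j+K_j$ for all $j\le i$. Every unit of layer $i$ therefore satisfies
$$|z_v-m_v|=\Big|\sum_{j\le i}(\nu_j^v)^T(e_j-b_j)\Big|\le\tau_v\le\rho_v .$$
Induction proves part 2. Part 3 follows from $c^Tz_k=-\sum_j\nu_j^Te_j$. The cost can be read from the algorithm, using linear-time selection for the medians. $\blacksquare$

For Corollary 1, note that $m_v\pm\tau_v$ is the range of $\sum_j(\nu_j^v)^Te_j$ over $e_j\in b_j+K_j$, so it grows with these sets. Dilating two nested intervals about their midpoints by the same factor $1+\eta$ keeps them nested. Both inclusions follow by induction over the layers. $\blacksquare$

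## B Dual layers and their samplers

### B.1 Samplers

These constructions are standard.

- For the box $\prod_w[-d_w,d_w]$, take independent Cauchy coordinates with scales $d_w$.
- For the unit $\ell_p$ ball with $2\le p<\infty$, let $q=p/(p-1)$. Take $S^{1/q}X$, where $X$ has independent coordinates with characteristic function $e^{-|t|^q}$, and $S>0$ is independent with $\mathbb Ee^{-tS}=e^{-t^{1/q}}$. The characteristic function is $\mathbb Ee^{-S\|\nu\|_q^q}=e^{-\|\nu\|_q}$.
- Linear images of samplers are samplers for the image sets. Independent sums are samplers for Minkowski sums.

### B.2 Layers

An affine layer, including a residual connection, has $K_i=\{0\}$ and $b_i$ equal to its bias. For any other layer, an interval enclosure of the remainder provides a box.

For a ReLU with slope $\lambda\in[0,1]$, the remainder is $\max\{-\lambda z,(1-\lambda)z\}$. On $[\ell,u]$ it lies in $[0,2d]$, with $d$ as in (2). If $\ell<0<u$ and $\lambda=u/(u-\ell)$, its contribution to $J$ is
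$$-d(\nu+|\nu|)=\ell\,[\lambda\nu]_+ ,$$
which is the ReLU term of Wong et al.

## C Estimation with adaptive slopes

### C.1 Proof of Lemma 2

**A perturbation bound.** Let $\xi$ be standard Cauchy. Direct integration gives $\mathbb E\varphi(s\xi)=s/(1+s)$ for $s\ge0$. Differentiating in $s$ gives $\mathbb E|\xi\varphi'(s\xi)|\le1$. Integrating $\Pr(|\xi|>t)\le\min\{1,2/(\pi t)\}$ gives, for $s\le1$,
$$\mathbb E\min(s|\xi|,1)\le\psi(s):=s\log(e/s),\qquad\mathbb E\min(s^2\xi^2,1)\le4s/\pi .$$

Take $\bar a$ and $\bar\omega\ge0$ with $\ell_1$ norms $\bar\alpha,\bar\beta\le1$, and independent standard Cauchy variables $\xi_w$. Put
$$Y=\sum_w\bar a_w\xi_w,\qquad V_w=\min(\bar\omega_w|\xi_w|,1),\qquad\Omega=\sup_{|\Delta|\le\bar\omega}\Big|\varphi\Big(Y+\sum_w\Delta_w\xi_w\Big)-\varphi(Y)\Big|.$$
Since $0\le\varphi\le1$ and $|\varphi''|\le2$,
$$\Omega\le|\varphi'(Y)|\sum_wV_w+\Big(\sum_wV_w\Big)^2 .$$
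Since also $|\varphi'|\le1$,
$$|\varphi'(Y)|\le|\varphi'(\bar a_w\xi_w)|+2\min(|Y-\bar a_w\xi_w|,1),$$
and the last term is independent of $\xi_w$. By concavity, $\sum_w\mathbb EV_w\le N\psi(\bar\beta/N)$. Taking expectations,
$$\mathbb E\Omega\le(1+4/\pi)\bar\beta+2\psi(\bar\alpha)\,N\psi(\bar\beta/N)+\big(N\psi(\bar\beta/N)\big)^2.\tag{5}$$

**Two tests.** Let $\alpha=\|a\|_1$, $\beta=\|\omega\|_1$ and $D=3\beta+\gamma\alpha$. The case $D=0$ is trivial. We test the inequality defining the estimator at $\rho_+=\alpha+5D/6$. If $D<\alpha$, we also test it at $\rho_-=\alpha-5D/6$. If $D\ge\alpha$, the claimed lower bound is automatic.

For either test value $\rho$, multiply $a$ and $\omega$ by $\mu/\rho$, and put $G=5\mu D/(6\rho)$. The scaled norms satisfy
$$\bar\alpha=\mu\mp G\le6\mu,\qquad\bar\beta\le0.4\,G,\qquad\gamma\mu/2\le G\le5\mu .$$
With $H=\log(2eN/\gamma\mu)$, we have $\psi(\bar\alpha)\le6\mu H$ and $N\psi(\bar\beta/N)\le GH$. Thus (5) yields
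$$\mathbb E\Omega\le(0.91+17\mu H^2)\,G\le0.93\,G .$$
Meanwhile $\mathbb E\varphi(Y)=\bar\alpha/(1+\bar\alpha)$ differs from $\mu/(1+\mu)$ by
$$\frac{G}{(1+\bar\alpha)(1+\mu)}\ge0.99\,G .$$
It lies below this threshold at $\rho_+$ and above it at $\rho_-$.

For each column $\xi$ of $R$, take the supremum of $\varphi(\mu a'^T\xi/\rho_+)$ over the allowed $a'$. For the second test, take the infimum of $\varphi(\mu a'^T\xi/\rho_-)$. In each test, these are independent $[0,1]$ variables with mean at most $6\mu$. The mean is on the required side of the threshold by at least $0.06G\ge0.03\gamma\mu$.

By Bernstein's inequality, both empirical means are on the required sides except with probability $2e^{-\Omega(r\mu\gamma^2)}\le\delta$. The defining average is nonincreasing in $\rho$. Hence, for all allowed $a'$, the estimate is at most $\rho_+$, and at least $\rho_-$ when that test applies. $\blacksquare$

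**Computing the estimator.** The slack $D/6$ permits rounding the estimate up by a factor $1+\gamma/10$. Decrease $\mu$ by at most a constant factor so that $r\mu/(1+\mu)=j-1/2$ for an integer $j$. Then $\operatorname{tail}(y)/\mu$ is within a factor $\sqrt{2r}$ of the $j$th largest $|y_i|$. Bisection therefore takes $O(r\log(r/\gamma))$ operations per unit.

### C.2 Proof of Theorem 2

Write $Z_v=(m_v,a_v)\in\mathbb R^{N+1}$, with standard basis $\mathbf e_0,\dots,\mathbf e_N$. Call an interval for $w$ *close* if both its endpoints are within $t_w$ of the exact ones.

**One unit.** Suppose $\lambda=\lambda(\ell',u')$ and $d=d(\lambda;\ell'',u'')$ for two close intervals. Drop the index $w$, and let $S=u_+^*+\ell_-^*$. Then $S\ge|m^*|+\rho^*=\|Z^*\|_1$. Since $\lambda\ell'_-=(1-\lambda)u'_+$,
$$(\lambda-\lambda^*)S=\lambda(\ell_-^*-\ell'_-)-(1-\lambda)(u_+^*-u'_+).$$
Hence $|\lambda-\lambda^*|S\le t$. Each argument of the maximum in (2) then changes by at most $2t$. We obtain
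$$|\lambda-\lambda^*|\,\|Z^*\|_1\le t,\qquad|d-d^*|\le t.\tag{6}$$
If $w\notin\mathcal I$, all close intervals lie strictly on the same side of zero, so $\lambda=\lambda^*$ and $d=d^*=0$.

**A deterministic envelope.** Define nonnegative vectors
$$E_v=\sum_{w\in\mathcal I,\ w<v}|M_{vw}^*|\Big(t_w\frac{|Z_w^*|}{\|Z_w^*\|_1}+E_w+t_w(\mathbf e_0+\mathbf e_w)\Big),$$
where the fraction is zero if $Z_w^*=0$. If $\|E_w\|_1\le t_w/3$, the bracket has norm at most $10t_w/3$. So by induction and (3),
$$3\|E_v\|_1+\gamma\rho_v^*\le t_v.\tag{7}$$
For any slopes and offsets, subtracting the two affine recursions gives
$$Z_v-Z_v^*=\sum_{w<v}M_{vw}^*\big((\lambda_w-\lambda_w^*)Z_w+(d_w-d_w^*)(\mathbf e_0+\mathbf e_w)\big),$$
where the sum is over non-input units. Combining this with (6) and $|\lambda_w-\lambda_w^*|\le1$, another induction shows:
$$\text{if all intervals used before }v\text{ are close, then }|Z_v-Z_v^*|\le E_v.\tag{8}$$

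**The first sweep.** Apply Lemma 2 to every $v$, with $a=a_v^*$, with $\omega$ the last $N$ coordinates of $E_v$, and with failure probability $\delta/2N$. These vectors are deterministic. We may take $\mu=\Theta(\log^{-2}(N/\gamma))$, which gives the stated number of passes.

On the resulting event, suppose all intervals before $v$ are close. By (8) and Lemma 2, the endpoint errors at $v$ are at most $3\|E_v\|_1+\gamma\rho_v^*$. By (7), the interval for $v$ is close. Thus all first-sweep intervals are close.

**The second sweep.** Condition on the first sweep, which fixes the slopes. By Theorem 1, except with probability $\delta/2$, the new intervals are sound and
$$\|a_v\|_1\le\rho_v\le(1+\gamma)\|a_v\|_1 .$$
If all earlier intervals of both sweeps are close, (8) bounds the endpoint errors at $v$ by $(1+\gamma)\|E_v\|_1+\gamma\rho_v^*\le t_v$. Induction completes the proof. $\blacksquare$

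### C.3 Proofs of Corollaries 2 and 3

For Corollary 2, suppose $t_w\le\gamma s_w\le\eta\rho_w^*$ for all $w<v$. Then every index in the sum (3) also appears in the sum defining $s_v$. Hence $t_v\le\gamma s_v\le\eta\rho_v^*$. $\blacksquare$

For Corollary 3, put $g_j=\|V_j\|_{\infty\to\infty}$ and $G_i=\sum_{j<i}g_j$. In the exact recursion, a ReLU turns a coefficient norm $\rho^*$ into
$$\lambda^*\rho^*+d^*=\lambda^*(2-\lambda^*)\rho^*\le\rho^*.$$
So for $v$ in block $i$, we have $\rho_v^*\le\epsilon e^{G_i}$. Multiplying the norms of the linearized blocks also gives
$$\sum_{w\in\text{block }j}|M^*_{vw}|\le g_je^{G_i-G_j}.$$
Let $T_i=e^{-G_i}\max_{v\in\text{block }i}t_v$. Then (3) implies $T_i\le\gamma\epsilon+10\sum_{j<i}g_jT_j$. Therefore $T_i\le\gamma\epsilon\prod_{j<i}(1+10g_j)\le\gamma\epsilon e^{10G_i}$, and the claim follows. $\blacksquare$

## D Proof of Theorem 3

**The instance.** Put
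$$\zeta=\eta/\kappa,\qquad n=\lfloor N/4\rfloor,\qquad p=\big\lfloor\zeta^{-2}\log(N/\delta)/14400\big\rfloor .$$
The space $\ell_2^p$ embeds linearly into $\ell_1^D$ with distortion $1+\zeta$ for some $D=O(p\zeta^{-2}\log(1/\zeta))$ (Figiel et al., 1977). Our assumptions give $D\le n$. Fix a $p\times D$ matrix $H$ with $\|g^TH\|_1\in(1\pm\zeta)\|g\|_2/\sqrt p$ for all $g$.

Let $G$ be an $n\times p$ standard Gaussian matrix with rows $g_i$. Take $x=0$ and $\epsilon=1$. Unit $i$ has weights $g_i^TH$ and bias $-(1-1/\kappa)$, and an output unit copies its ReLU. Each pass can be simulated by one product with $G$ or $G^T$.

Call $G$ *regular* if $\|g_i\|_2/\sqrt p\in1\pm1/(4\kappa)$ for all $i$. By Gaussian concentration, this fails with probability at most $2ne^{-\Omega(p/\kappa^2)}$, which is at most $\delta$ when $\eta_0$ is small.

For regular $G$, we have $\rho_i^*\in1\pm1/(2\kappa)$. The upper endpoint of output $i$ is
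$$u_i^*=\rho_i^*-1+1/\kappa\in\big[\tfrac1{2\kappa},\tfrac3{2\kappa}\big],$$
and its radius lies in $[3u_i^*/4,u_i^*]$. The condition number is thus at most $1+40\kappa\le41\kappa$.

A correct answer determines $\rho_i^*$ to within $1.5\zeta$, and so $\|g_i\|_2/\sqrt p$ to within $3\zeta$. For $\kappa=1$, the first linear layer alone gives the same accuracy. Hence, if $G$ is regular and the answer is correct, each $\|g_i\|_2^2$ lies in an interval of length $15\zeta p$ determined by the answer.

**The remaining randomness.** Fix the algorithm's coins, and suppose it makes at most $p/2$ passes. Conditioning successively on its linear measurements, $G$ has the law of $G_0+PG'Q$. Here $G'$ is standard Gaussian, $G_0,P,Q$ are determined by the transcript, and $P,Q$ are orthogonal projections of corank at most $p/2$.

Let $S$ index the $\lfloor n/p\rfloor\ge\sqrt N$ smallest diagonal entries of $I-P$. These entries sum to at most $1/2$, so $P_{SS}\succeq I/2$. The rows of $PG'$ in $S$ can therefore be written as $G''/\sqrt2$ plus an independent Gaussian matrix, with $G''$ standard Gaussian. Condition on that second matrix.

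The norms $\|g_i\|_2^2$, $i\in S$, are now independent. Rotating within the range of $Q$ shows that each is $\chi_f^2/2$ plus an independent variable, where $f=\operatorname{rank}Q-1\in[p/4,p]$.

**Anti-concentration.** Both $\Pr(\chi_f^2<f)$ and $\Pr(\chi_f^2>f)$ exceed an absolute constant $c_1>0$. For $0\le s\le1/2$, the likelihood ratio of $\mathcal N(0,(1+s)I_f)$ to $\mathcal N(0,I_f)$ has second moment $(1-s^2)^{-f/2}$. By Cauchy–Schwarz,
$$\Pr\big(\chi_f^2>(1+s)f\big)\ge c_1^2(1-s^2)^{f/2}\ge c_1^2e^{-s^2f}.$$
Take $s=30\zeta p/f$, which is at most $1/2$ when $\eta_0$ is small. Any interval of length $sf$ misses either $[0,f)$ or $((1+s)f,\infty)$. So each row in $S$ independently misses its required interval with probability at least
$$c_1^2e^{-3600\zeta^2p}\ge c_1^2(\delta/N)^{1/4}.$$
For $N_0$ large, the probability that $G$ is regular and the answer is correct is therefore at most
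$$\exp\big(-c_1^2(N\delta)^{1/4}\big)\le e^{-4\delta}<1-2\delta .$$
The assumed guarantee makes this probability at least $1-2\delta$, a contradiction. More than $p/2$ passes are needed. $\blacksquare$
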